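\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\FDist}{\mathsf{FDist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\edl}{\mathsf{edl}}
\newcommand{\edh}{\mathsf{edh}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\step}{\rightsquigarrow}
\newcommand{\fs}[1]{\mathsf{#1}}

\title{On the Interpretation Method for\\ Probabilistic Term Rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Avanzini, Dal Lago and Yamada proved that a probabilistic term rewrite
system, each of whose rules has finitely many outcomes, is strongly almost
surely terminating exactly when a collapsible monotone algebra orients its
rules. We give a shorter, self-contained proof of this theorem in its full
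generality. We keep their witnesses, the expected derivation height and
the term algebra. We never decompose a reduction sequence, and we replace
the algebraic calculations with multidistributions by the fact that
step-preserving maps compose. A system with two rules shows that
completeness fails if only their barycentric algebras are allowed.
\end{abstract}

\section{Introduction}

One of the oldest ways to prove that a computation stops is to map it into
a structure where everything is known to stop. In term rewriting this is
the \emph{interpretation method}: a rewrite system terminates if and only
if its rules decrease in some well-founded monotone algebra~\cite{Zantema}.

When a rule draws its right-hand side at random, one wants the
\emph{expected} number of steps from each term to be bounded, however the
redexes are chosen. This property is \emph{strong almost sure termination}
(SAST). Avanzini, Dal Lago and Yamada~\cite{ADY} showed that the
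interpretation method extends to a sound and complete method for SAST,
when each rule has finitely many outcomes. They describe computations by
\emph{multidistributions}, which keep equal terms apart when these are
reached along different paths, and they use multidistributions throughout
the proof. How much of this reasoning does the theorem require?

In this paper we confine it to one lemma, which needs only that reduction
sequences can be mixed and that expectation is linear. The argument is
simpler than that of~\cite{ADY} in two respects.

First, the completeness proof in~\cite{ADY} uses, without proof, an
identity: the worst-case expected derivation length from a distribution is
the average of the worst cases from its elements. A direct proof of this
identity must both assemble a reduction sequence from components and split
an arbitrary sequence into components. We need only the assembling, which
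takes one formula. The identity then follows as a by-product
(Remark~\ref{r:identity}).

Second, the passage from rules to rewrite steps is made in~\cite{ADY} by a
substitution and context lemma for distributions, which moves back and
forth between distributions and multidistributions. We instead regard the
set of rules, the rewrite relation and the relation of the algebra as three
abstract reduction systems. Orientation and monotonicity then both say that
certain maps preserve steps, and it remains to compose these maps. No
multidistribution occurs in this part.

The resulting Theorem~\ref{t:main} is that of~\cite{ADY}, with the same
bound on expected derivation heights. The signature and the set of rules
may be infinite, and there are no conditions on variables. The original
proof is already elementary, and we retain its two witnesses and its
telescoping estimate. What we claim is a shorter route to the theorem, and
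not a new construction. We also show that the statement cannot be narrowed
to the more familiar, order-based \emph{barycentric} algebras
of~\cite{ADY} (Proposition~\ref{p:bary}).

\section{Related Work}

Functions that decrease in expectation go back to Foster's criterion for
Markov chains~\cite{Foster}. Bournez and Garnier~\cite{BG} brought them to
rewriting, together with the probabilistic reduction systems used here.
Lemma~\ref{l:least} is an instance of a principle from Blackwell's positive
dynamic programming~\cite{Blackwell}: the optimal total reward is the least
non-negative solution of the one-step inequalities.

Ranking functions have been proved sound and complete for bounded expected
runtime in several settings. Chatterjee and Fu~\cite{CF} treat recursive
integer programs by martingale theory. Takisaka et al.~\cite{TOUH} allow
real-valued variables, and identify the expected runtime with the least
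fixed point of a continuous operator. Ahrens et al.~\cite{AKGK} define
weights by reduction trees and obtain completeness over continuous complete
lattice semirings. These results correspond to the abstract half of the
theorem, our Theorem~\ref{t:rank}. We use none of them, and need no
probability space, fixed point theorem, or translation of reduction
sequences into trees.

The closest work is~\cite{ADY}, whose definitions we follow. Its notion of
collapsibility extends one of Hirokawa and Moser~\cite{HM}, and its use of
the term algebra comes from the non-probabilistic theory~\cite{Zantema}.
Our step-preserving maps are the usual functional simulations. Avanzini and
Yamada~\cite{AY} later developed ranking functions for reductions with
weighted steps. We did not have that paper or the journal version
of~\cite{ADY} at hand, so our comparisons and references to numbered
statements concern the arXiv version.

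\section{Preliminaries}

We calculate in $[0,\infty]$, with $0\cdot\infty=0$.

\paragraph{Distributions.}
Let $\FDist(A)$ be the set of finitely supported probability distributions
on a set $A$. For $d\in\FDist(A)$ and $r:A\to[0,\infty]$, put
$\E_d\,r=\sum_a d(a)\,r(a)$. The \emph{image} of $d$ under $g:A\to B$ is
given by $(g_*d)(b)=\sum_{g(a)=b}d(a)$. For $h:B\to B'$ and
$r:B\to[0,\infty]$, regrouping finite sums yields
\begin{equation}\label{e:image}
  h_*(g_*d)=(h\circ g)_*d
  \qquad\text{and}\qquad
  \E_{g_*d}\,r=\E_d(r\circ g)\,.
\end{equation}

\paragraph{Multidistributions.}
A \emph{multidistribution} $\mu$ on $A$ is a finite multiset of weighted
elements $p:a$, with $p\ge0$, whose total weight $|\mu|$ is at most $1$.
A distribution $d$ is read as the multiset of all $d(a):a$ with $d(a)>0$,
and we extend the notation above by $\E_\mu\,r=\sum_{p:a\in\mu}p\,r(a)$.
For $p_1,\dots,p_k\ge0$ of sum at most $1$, the \emph{convex union}
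$\biguplus_i p_i\mu_i$ is formed by multiplying the weights in each $\mu_i$
by $p_i$ and taking the multiset union. It is $\varnothing$ when $k=0$.
Weight and expectation are linear: if $\mu=\biguplus_i p_i\mu_i$, then
\begin{equation}\label{e:linear}
  |\mu|=\sum_i p_i\,|\mu_i|
  \qquad\text{and}\qquad
  \E_\mu\,r=\sum_i p_i\,\E_{\mu_i}r\,.
\end{equation}

\section{Probabilistic Abstract Reduction Systems}

A \emph{probabilistic abstract reduction system} (PARS) on $A$ is a relation
$\cA\subseteq A\times\FDist(A)$. We call its elements \emph{steps} and write
them $a\to d$. An object with no outgoing step is \emph{terminal}.

\subsection{Strong Almost Sure Termination}

\begin{definition}[Reduction, \cite{ADY}]\label{d:red}
For a PARS $\cA$, let $\step$ be the least relation on multidistributions
such that
\begin{enumerate}
\item[(i)] $\{1:a\}\step\varnothing$ if $a$ is terminal;
\item[(ii)] $\{1:a\}\step d$ if $a\to d\in\cA$;
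\item[(iii)] $\biguplus_i p_i\mu_i\step\biguplus_i p_i\nu_i$, for any convex
  union, if $\mu_i\step\nu_i$ for all $i$.
\end{enumerate}
A \emph{reduction sequence} from $\mu_0$ is an infinite chain
$M=(\mu_0\step\mu_1\step\cdots)$. If $\mu_0=\{1:a\}$, we call it a sequence
from $a$.
\end{definition}

Every multidistribution, including $\varnothing$, is a convex union of
singletons $\{1:a\}$. It therefore has a successor, and so starts at least
one reduction sequence.

\begin{definition}[SAST, \cite{ADY}]
The \emph{expected derivation length} of $M$ is
$\edl(M)=\sum_{n\ge1}|\mu_n|$. The \emph{expected derivation height}
$\edh(a)$ is the supremum of $\edl(M)$ over the sequences $M$ from $a$.
The PARS is \emph{SAST} if $\edh$ takes only finite values.
\end{definition}

\subsection{Ranking Functions}

\begin{definition}[Ranking Function, \cite{BG,ADY}]
A \emph{ranking function} for $\cA$, with \emph{margin} $\epsilon>0$, is a
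map $r:A\to[0,\infty)$ such that $r(a)\ge\epsilon+\E_d\,r$ for every step
$a\to d$.
\end{definition}

\begin{example}[Random walk]\label{x:walk}
Let $\frac12<p<1$, and let $\mathcal W$ be the PARS on $\mathbb N$ with the
steps $n+1\to\{p:n,\ 1-p:n+2\}$. The identity is a ranking function with
margin $2p-1$.
\end{example}

The next lemma is the only place where the proof looks at $\step$. Its
second paragraph is the estimate of \cite[Lemmas 13 and 14]{ADY}.

\begin{lemma}\label{l:least}
For every PARS, $\edh$ is the least function $r:A\to[0,\infty]$ such that
$r(a)\ge1+\E_d\,r$ for every step $a\to d$.
\end{lemma}
\begin{proof}
Take a step $a\to d$ and, for each $b$ in the support of $d$, a sequence
$M^b=(\mu^b_n)_n$ from $b$. By (ii) and (iii),
\[
  \{1:a\}\ \step\ d=\biguplus_b d(b)\mu^b_0\ \step\
  \biguplus_b d(b)\mu^b_1\ \step\ \cdots
\]
is a reduction sequence. By \eqref{e:linear} its expected length is
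$1+\sum_b d(b)\,\edl(M^b)$. The finitely many $M^b$ can be chosen
independently, so taking suprema gives $\edh(a)\ge1+\E_d\,\edh$.

Now let $r$ be any solution. The inequality $\E_\mu\,r\ge|\nu|+\E_\nu\,r$
holds for the pairs $\mu\step\nu$ in (i) and (ii), and (iii) preserves it by
\eqref{e:linear}. It thus holds whenever $\mu\step\nu$. Along any reduction
sequence we get
\begin{equation}\label{e:tele}
  \E_{\mu_0}r\ \ge\ |\mu_1|+\E_{\mu_1}r\ \ge\ \cdots\ \ge\
  |\mu_1|+\dots+|\mu_n|
\end{equation}
for all $n$. With $\mu_0=\{1:a\}$ this gives $r(a)\ge\edh(a)$. \qed
\end{proof}

\begin{theorem}[\cite{ADY}]\label{t:rank}
A PARS is SAST if and only if it has a ranking function. Any ranking
function $r$ with margin $\epsilon$ satisfies $\edh\le r/\epsilon$.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:least}, a finite $\edh$ is a ranking function with margin
$1$. Conversely, $r/\epsilon$ solves the inequalities of the lemma, and so
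bounds $\edh$. \qed
\end{proof}

\begin{remark}\label{r:identity}
The identity mentioned in the introduction, from the proof of
\cite[Theorem 15]{ADY}, is $\sup_M\edl(M)=\E_d\,\edh$, where $M$ ranges over
the sequences from $d$. The first paragraph of the proof of
Lemma~\ref{l:least} gives ``$\ge$'', and \eqref{e:tele} with $r=\edh$ then
gives ``$\le$''. We shall not use it.
\end{remark}

\subsection{Morphisms}

\begin{definition}[Morphism]
Let $\cA$ and $\cB$ be PARSs on $A$ and $B$. A map $g:A\to B$ is a
\emph{morphism} from $\cA$ to $\cB$ if $a\to d\in\cA$ implies
$g(a)\to g_*d\in\cB$.
\end{definition}

By the first equation of \eqref{e:image}, \emph{morphisms compose}. By the
second, \emph{ranking functions pull back}: if $g$ is a morphism from $\cA$
to $\cB$ and $r$ is a ranking function for $\cB$, then $r\circ g$ is one for
$\cA$, with the same margin.

\section{Probabilistic Term Rewrite Systems}

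Let $T$ be the set of terms over a signature $F$ and variables $V$. As
usual~\cite{BN}, $t\sigma$ is the instance of $t$ under a substitution
$\sigma$, and $C[t]$ is the result of filling the single hole $\square$ of a
context $C$ with $t$.

\begin{definition}[PTRS, \cite{BG,ADY}]\label{d:ptrs}
A \emph{probabilistic term rewrite system} (PTRS) is a set
$\cR\subseteq T\times\FDist(T)$ of \emph{rules}. Its \emph{rewrite relation}
$\hR$ is the PARS of all steps $g(l)\to g_*d$, where $l\to d\in\cR$ and $g$
is a map of the form $t\mapsto C[t\sigma]$. We call $\cR$ SAST if $\hR$ is,
and $\edh$ on terms refers to $\hR$.
\end{definition}

Observe that the set of rules $\cR$ is itself a PARS on $T$, so it makes
sense to speak of morphisms from $\cR$.

\subsection{The Interpretation Method}

An \emph{$F$-algebra} $\cX$ is a non-empty set $X$ with an operation
$f_\cX:X^n\to X$ for each $n$-ary $f\in F$. A \emph{translation} is a map
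$x\mapsto f_\cX(\dots,x,\dots)$ in which all arguments but one are fixed. An
\emph{evaluation} is a map $h:T\to X$ that satisfies
\begin{equation}\label{e:hom}
  h(f(t_1,\dots,t_n))=f_\cX(h(t_1),\dots,h(t_n))\,.
\end{equation}
This is the recursion that defines the value of a term. Evaluations are
therefore exactly the interpretations of terms under assignments $V\to X$,
and at least one exists.

\begin{definition}[Collapsible Monotone Algebra, \cite{ADY}]\label{d:alg}
Let $\cX$ be an $F$-algebra and ${\sqsupset}\subseteq X\times\FDist(X)$,
regarded as a PARS. The pair $(\cX,\sqsupset)$
\begin{itemize}
\item is \emph{monotone} if every translation is a morphism from
  $\sqsupset$ to $\sqsupset$;
\item \emph{orients} $\cR$ if every evaluation is a morphism from $\cR$ to
  $\sqsupset$;
\item is \emph{collapsible} if $\sqsupset$ has a ranking function $G$.
\end{itemize}
\end{definition}

Definitions~\ref{d:ptrs} and~\ref{d:alg} differ from those of~\cite{ADY}
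only in notation. There, $g_*d$ is obtained by applying $g$ to each entry
of $d$ and merging equal entries, and orientation is written
$\cR\subseteq{\sqsupset_\cX}$.

\begin{theorem}[Soundness and Completeness, \cite{ADY}]\label{t:main}
A PTRS $\cR$ is SAST if and only if some collapsible monotone algebra
$(\cX,\sqsupset)$ orients it. For such an algebra,
$\edh(t)\le G(h(t))/\epsilon$ for every term $t$, evaluation $h$, and
ranking function $G$ for $\sqsupset$ with margin $\epsilon$.
\end{theorem}
\begin{proof}
For soundness, fix an evaluation $h$. We claim that each map
$t\mapsto h(C[t\sigma])$ is a morphism from $\cR$ to $\sqsupset$. The map
$t\mapsto h(t\sigma)$ satisfies \eqref{e:hom}, so it is an evaluation and
hence a morphism. By \eqref{e:hom} again, each function symbol above the
hole of $C$ composes it with one translation. Morphisms compose, so the
claim follows. By Definition~\ref{d:ptrs} and \eqref{e:image}, the claim
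says that $h$ is a morphism from $\hR$ to $\sqsupset$. Thus $G$ pulls back
to the ranking function $G\circ h$ for $\hR$, and Theorem~\ref{t:rank} gives
SAST and the bound.

For completeness, take the term algebra on $T$, where each symbol is
interpreted by itself, and let $\sqsupset$ be $\hR$. Its evaluations are the
maps $t\mapsto t\sigma$, so it orients $\cR$. A map $t\mapsto C[t\sigma]$
followed by a translation is again of that form, so it is monotone. It is
collapsible by Theorem~\ref{t:rank}. \qed
\end{proof}

\begin{example}[Example~\ref{x:walk} Continued]
Over the signature $\{\fs s\}$, consider the rule
$\fs s(x)\to\{p:x,\ 1-p:\fs s(\fs s(x))\}$ from~\cite{ADY}. Interpret
$\fs s$ as the successor on $\mathbb N$, and take $\mathcal W$ for
$\sqsupset$. The successor preserves the steps of $\mathcal W$, and every
evaluation sends the rule to such a step. Hence
$\edh(\fs s^n(x))\le n/(2p-1)$.
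\end{example}

\subsection{Barycentric Algebras Are Incomplete}

One may hope to simplify the statement as well as the proof, by deriving
$\sqsupset$ from an ordinary order and an averaging operation, as polynomial
and matrix interpretations do. Such algebras are proved sound in~\cite{ADY},
with no claim of completeness. We show that they are incomplete. Nothing
above depends on this.

\begin{definition}[Barycentric Algebra, \cite{ADY}]
A \emph{collapsible barycentric algebra} is an $F$-algebra with a strict
order $\succ$, a map $B:\FDist(X)\to X$, a map $G:X\to[0,\infty)$ and an
$\epsilon>0$ such that, for all translations $\tau$ and all
$d\in\FDist(X)$,
\begin{itemize}
\item $x\succ y$ implies $\tau(x)\succ\tau(y)$ and $G(x)\ge\epsilon+G(y)$;
\item $\tau(B(d))\succeq B(\tau_*d)$ and $G(B(d))\ge\E_d\,G$.
\end{itemize}
Here $\succeq$ is the reflexive closure of $\succ$. Orientation refers to
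the relation defined by $x\sqsupset d$ iff $x\succ B(d)$.
\end{definition}

If $x\sqsupset d$, the two conditions give
$\tau(x)\succ\tau(B(d))\succeq B(\tau_*d)$ and $G(x)\ge\epsilon+\E_d\,G$.
So $(\cX,\sqsupset)$ is monotone and collapsible. For every $\tau$ and $d$
they also give
\begin{equation}\label{e:jensen}
  G(\tau(B(d)))\ \ge\ G(B(\tau_*d))\ \ge\ \E_d(G\circ\tau)\,.
\end{equation}
Thus $B(d)$ behaves like a random value that each of its copies may sample
afresh. We exploit this with a variant of Toyama's rule
$\fs f(\fs0,\fs1,x)\to\fs f(x,x,x)$~\cite{Toyama}.

\begin{proposition}\label{p:bary}
The PTRS with the two rules
\[
  \fs f(\fs0,\fs1,x,y)\to\{1:\fs f(x,x,x,\fs c(y,y,y,y,y))\}
  \qquad\qquad
  \fs a\to\{1:\fs b\}
\]
is SAST, but no collapsible barycentric algebra orients it.
\end{proposition}
\begin{proof}
Each rule has one outcome, so we may treat the system as an ordinary one.
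No step produces the term $\fs0$ or the term $\fs1$. Hence no reduction
starting from a term $\fs f(u,u,u,s)$ contains a root step. We show by
structural induction that every term terminates. If the arguments of a term
terminate, an infinite reduction from it has a first root step. That step
yields $\fs b$, or $\fs f(u,u,u,\fs c(v,\dots,v))$ with $u$ and $v$
terminating. In the latter case all later steps take place inside the copies
of $u$ and $v$. In both cases the reduction is finite, a contradiction.
Rewriting is finitely branching, so by K\"onig's lemma each term has a
longest reduction. Its length is a ranking function, and the system is SAST.

Suppose that a collapsible barycentric algebra orients the system. Let $d$
be the uniform distribution on $\{\fs0_\cX,\fs1_\cX\}$, and let $h$ be an
evaluation with $h(x)=B(d)$. By the proof of Theorem~\ref{t:main},
$r=G\circ h$ is a ranking function with margin $\epsilon$. Put $t_0=\fs a$,
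$t_{n+1}=\fs c(t_n,\dots,t_n)$ and $w_n=r(\fs f(\fs0,\fs1,x,t_n))$. Apply
the first rule, and then \eqref{e:jensen} in the first and in the second
argument of $\fs f$. Since $G\ge0$, we obtain
\[
  w_n\ \ge\ r(\fs f(x,x,x,t_{n+1}))\ \ge\
  \tfrac12\,r(\fs f(\fs0,x,x,t_{n+1}))\ \ge\ \tfrac14\,w_{n+1}\,.
\]
Rewriting the $5^n$ occurrences of $\fs a$ in $t_n$ one at a time shows
$w_n\ge5^n\epsilon$. So $w_0\ge(5/4)^n\epsilon$ for all $n$, although $w_0$
is finite. \qed
\end{proof}

\section{Conclusion}

For rules with finitely many outcomes, the soundness and completeness of the
interpretation method for SAST rest on two facts: the expected derivation
height is the least solution of the one-step inequalities, and morphisms
compose. Only the first involves multidistributions. Barycentric algebras do
not suffice for completeness. Our counterexample duplicates variables, and
it would be interesting to determine the classes of systems for which they
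do suffice.

\end{document}
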